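\documentclass[aps,prx,onecolumn,notitlepage,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\OP}{O_{\mathrm p}}
\newcommand{\oP}{o_{\mathrm p}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{An elementary proof of the convergence rate formula\\ for opinion dynamics on random signed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yao and Li expressed the convergence rate of opinions on a large random network of trust and mistrust through an ellipse and one outlying eigenvalue. Their derivation rests on the elliptic law and on the theory of low-rank perturbations of elliptic random matrices. We prove the formula without either. First, a sum over self-avoiding paths gives an explicit approximate resolvent, which excludes stray eigenvalues and locates the outlier. Second, resampling a small block of interactions shows that the spectral radius reaches the edge of the ellipse. The proof uses second and fourth moment counts, Cauchy's formula, and a classical inequality for sums of independent real variables. It keeps the true random row sums, requires only a finite variance, and covers the transition between the two branches of the formula.
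\end{abstract}

\maketitle

\section{Introduction}

A basic question about any model of opinion formation is how fast opinions settle. In the DeGroot model each individual repeatedly averages the opinions of others \cite{DeGroot}, and the Altafini model admits negative weights to describe mistrust \cite{Altafini}. Yao and Li \cite{YL} studied a discrete-time model of the second kind on a random network with five interaction types. Their main result, Theorem 2 of \cite{YL}, gives the convergence rate of a large population in terms of an ellipse and one outlying eigenvalue.

Their derivation is brief because it quotes two substantial results. One is the elliptic law, proved by Hermitization and least singular value estimates \cite{Naumov,NO}. The other describes the eigenvalues outside the ellipse under a low-rank perturbation. O'Rourke and Renfrew proved it, assuming a finite fourth moment, through a stability analysis of the Hermitized resolvent and an isotropic limit law \cite{OR}. The derivation also replaces the random row sums by a constant. That step needs an argument, since eigenvalues of non-normal matrices can be unstable.

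Other approaches cover parts of the problem. For independent entries of finite variance, Bordenave, Chafa\"i and Garc\'ia-Zelada bound the spectral radius from above through the characteristic polynomial, and take the lower bound from the circular law \cite{BCG}. Han treats finite-rank perturbations in that setting \cite{Han}, and Fran\c{c}ois and Garc\'ia-Zelada treat the characteristic polynomial of Gaussian elliptic matrices \cite{FG}. Han and Song give a new proof of the elliptic law for pairs with a bounded density \cite{HS}, which excludes networks with missing interactions.

The rate depends only on the spectral radius, so three questions suffice: a) Why is there at most one eigenvalue away from the ellipse? b) Where is it? c) Why does the spectral radius reach the edge of the ellipse? Our contributions are the following.
\begin{itemize}
\item One matrix identity (Lemma \ref{lem:inverse}) answers a) and b) and absorbs the random row sums. It replaces the use of \cite{OR}. For fixed parameters with nonzero mean interaction, it already gives the whole formula.
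\item A resampling argument answers c), in place of the elliptic law. Neither part uses Hermitization, a least singular value theorem, or the distribution of the eigenvalues inside the ellipse.
\item We obtain Theorems 1 and 2 of \cite{YL} (Corollary \ref{cor:random} and Theorem \ref{thm:main}) for every strength distribution of finite variance. No result of random matrix theory is quoted.
\end{itemize}

Several ideas are borrowed. Three-term recurrences for path sums appear in \cite{Sodin}, and matrices of self-avoiding paths in \cite{Massoulie}. Lemma \ref{lem:pattern} is a simple graph matrix estimate in the spirit of \cite{AMP}, and Lemma \ref{lem:four} is a count in the style of \cite{FK}. Controlling all degrees by orthogonality, and truncating only at a fixed degree, follows \cite{BCG}. The scalar equation for the outlier is standard \cite{Tao,OR}, as is decoupling by Cauchy--Schwarz \cite{CTV}. The closest precedent for c) is the work of Bordenave and Zhu \cite{BZ}, who derive a spectral lower bound for the directed configuration model from a central limit theorem for traces of high powers. We need only anti-concentration of such a trace.

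Section \ref{sec:pre} gives the model and three basic lemmas. Section \ref{sec:setup} constructs the approximate resolvent, and Section \ref{sec:main} proves the rate formula. Examples and conclusions follow in Sections \ref{sec:ex} and \ref{sec:con}. Table \ref{tab} collects the notation.

\begin{table}[ht]
\caption{Notations}\label{tab}
\begin{tabular}{ll}
\hline
Symbols & Definitions\\
\hline
$\rho(M)$ & spectral radius\\
$\|M\|$, $\|M\|_2$, $\|M\|_1$ & operator, Hilbert--Schmidt and trace norms\\
$\langle M,M'\rangle$ & $\sum_{a,b}M_{ab}M'_{ab}$\\
$M_{JJ'}$, $M_{J\bullet}$, $M_{\bullet J}$ & submatrices, with $\bullet$ standing for all indices\\
$u$ & the unit vector $n^{-1/2}(1,\dots,1)^T$\\
$\Ex$, $C$ & expectation; a constant independent of $n$\\
w.h.p. & with probability tending to one as $n\to\infty$\\
$\OP(x)$, $\oP(x)$ & $x$ times a quantity that is bounded, or tends to zero, in probability\\
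\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:pre}

Fix $P\in(0,1]$ and a real random variable $Z$ with mean zero and variance $\sigma^2\in(0,\infty)$. Let $Z_{ab}$ be independent copies of $Z$. Each pair $\{a,b\}$ of the $n$ individuals interacts independently with probability $P$. Otherwise $S_{ab}=S_{ba}=0$. We set $S_{aa}=0$.

\subsection{Random mixture interactions}

Here an interacting pair has strengths $(S_{ab},S_{ba})=(Z_{ab},Z_{ba})$.

\subsection{Complex mixture interactions}

Here an interacting pair independently receives one of the types $(+/+)$, $(-/-)$, $(+/-)$, $(+/0)$, $(-/0)$, with probabilities $P_{+/+},\dots,P_{-/0}$. The two symbols are assigned to the two directions uniformly at random, and $S_{ab}$ is $|Z_{ab}|$, $-|Z_{ab}|$ or $0$ accordingly. Put
\[
\hat P=1-\tfrac12(P_{+/0}+P_{-/0}),\qquad
\bar P=P_{+/+}-P_{-/-}+\tfrac12(P_{+/0}-P_{-/0}).
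\]

\subsection{Model formulation}

Given a self-confidence level $d>0$, the opinion vector evolves by
\begin{equation}\label{eq:model}
X(k+1)=WX(k),\qquad W=\operatorname{diag}\Big(d+\sum_b|S_{ab}|\Big)^{-1}(dI+S).
\end{equation}
If $\rho(W)<1$, all opinions tend to zero, and the convergence rate is
\[
r=-\lim_{k\to\infty}k^{-1}\log\|W^k\|=-\log\rho(W).
\]
We allow $d$ and the five proportions to depend on $n$, under the following standing assumption. For fixed parameters it is exactly Assumption 1 of \cite{YL}.

\begin{assumption}\label{ass}
We have $d=O(\sqrt n)$. For complex mixtures, $P_{+/+}+P_{+/0}$ and $P_{-/-}+P_{-/0}$ are bounded away from $1$.
\end{assumption}

In both networks the pairs $(S_{ab},S_{ba})$, $a<b$, are i.i.d., and relabelling the individuals preserves the law of $S$. Write
\[
\mu=\Ex S_{12},\qquad \nu=\Ex|S_{12}|,\qquad s^2=\operatorname{Var}S_{12},\qquad \Lambda=(n-1)\nu+d.
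\]
Then $\nu$, $s$ and $1-|\mu|/\nu$ are bounded away from zero. This is clear for random mixtures. For complex mixtures it follows from $\hat P\ge\frac12$ and
\begin{gather*}
\nu=P\hat P\,\Ex|Z|,\qquad \mu/\nu=\bar P/\hat P,\qquad s^2\ge P\hat P\sigma^2(1-\mu^2/\nu^2),\\
\hat P-\bar P\ge1-P_{+/+}-P_{+/0},\qquad \hat P+\bar P\ge1-P_{-/-}-P_{-/0}.
\end{gather*}
For $a\ne b$ define
\[
\xi_{ab}=\frac{S_{ab}-\mu}{s},\qquad \eta_{ab}=\frac{n(|S_{ab}|-\nu)}{\Lambda},\qquad \tau=\Ex\,\xi_{12}\xi_{21}\in[-1,1].
\]
Both $|\xi_{ab}|$ and $|\eta_{ab}|$ are at most $C(1+|Z_{ab}|)$. Since $Z_{ab}$ and $Z_{ba}$ are independent, the three centered \emph{weights}
\[
\xi_{ab},\qquad \eta_{ab},\qquad \xi_{ab}\xi_{ba}-\tau
\]
have squares that are uniformly integrable as $n$ varies.

\subsection{Some basic lemmas}

We use one observation repeatedly. A product of centered weights has mean zero if some unordered pair $\{a,b\}$ occurs in exactly one factor.

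A \emph{pattern} consists of the arcs $0\to1\to\dots\to m$ with $m\ge1$, possibly one more arc $m\to p$ with $p\le m-2$, and a marked vertex $q$. Each arc $e$ carries a weight $g^e$, and at most one of these differs from $\xi$. The \emph{pattern matrix} is
\[
L_{ab}=n^{-(m+1)/2}\sum_{\substack{i_0,\dots,i_m\ \mathrm{distinct}\\ i_0=a,\ i_q=b}}\ \prod_{e=(x\to y)}g^e_{i_xi_y}.
\]

\begin{lemma}\label{lem:pattern}
We have $\Ex\|L\|_2^2\le C$, with $C$ independent of the pattern. For each fixed pattern, $\Ex\|L\|\to0$.
\end{lemma}

\begin{proof}
Two terms are orthogonal unless they use the same set of pairs. This set and $i_0$ determine a term up to the direction of its cycle, if it has one. Hence
\[
\Ex\|L\|_2^2\le2\prod_e\Ex(g^e_{12})^2\le C.
\]
The first inequality holds for arbitrary centered weights, and $L$ is linear in each weight. Truncating and recentering the weights at a high level therefore changes $\Ex\|L\|$ arbitrarily little, uniformly in $n$. So we may assume they are bounded.

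Expand $\|L\|^4\le\tr(LL^T)^2=\sum L_{ab}L_{a'b}L_{a'b'}L_{ab'}$ as a sum over four labelled copies of the pattern. In a term with nonzero mean, every edge, and hence every vertex, lies in at least two copies. Suppose every vertex lay in exactly two. The two ends of an edge would then lie in the same two copies, so the first copy, being connected, would meet only one other copy. But it meets the second at $b$ and the fourth at $a$. Thus there are at most $2(m+1)-1$ distinct vertices, and $\Ex\|L\|^4=O(1/n)$.
\end{proof}

Let $F_{ab}=\xi_{ab}/\sqrt n$ and $F_{aa}=0$. Define the sums over self-avoiding paths
\[
(Q_j)_{ab}=\sum_{\substack{i_0,\dots,i_j\ \mathrm{distinct}\\ i_0=a,\ i_j=b}}F_{i_0i_1}\cdots F_{i_{j-1}i_j},\qquad Q_0=I,\quad Q_{-1}=0.
\]
The term of a path is orthogonal to that of every other path except its reversal. So, for $j\ge1$,
\begin{equation}\label{eq:Q}
\Ex(Q_j)_{ab}^2\le1/n,\qquad \Ex(Q_ju)_a^2\le1/n,\qquad \Ex(u^TQ_ju)^2\le2/n.
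\end{equation}

The next two lemmas are needed only for question c). Let
\[
N=\lfloor n^{1/10}\rfloor,\quad J_1=\{1,\dots,N\},\quad J_2=\{N+1,\dots,2N\},\quad Y_j=\sqrt n\,(Q_j)_{J_1J_2}.
\]
For a fixed $K\ge1$, obtain $\zeta_{ab}$ by clipping $\xi_{ab}$ to $[-K/2,K/2]$ and recentering. Then $|\zeta_{ab}|\le K$ and $\Ex\zeta_{ab}^2\le1$. Moreover $\beta=\Ex\,\xi_{ab}\zeta_{ab}\le1$ tends to $1$ as $K\to\infty$, uniformly in $n$. Define $\tilde Y_j$ like $Y_j$, with $\zeta$ in place of $\xi$.

\begin{lemma}\label{lem:four}
Let $k=O(\log n)$. Uniformly for $2\le j,l\le k$,
\[
\Ex\big(\langle Y_j,\tilde Y_l\rangle-\delta_{jl}\beta^lN^2\big)^2=O(N^3),\qquad \Ex\|\tilde Y_l\|^4=O(N^3).
\]
\end{lemma}

\begin{proof}
Entries of these matrices have variance at most $1$. They are orthogonal unless their lengths and endpoints agree, and $\Ex(Y_l)_{ab}(\tilde Y_l)_{ab}=\beta^l+O(k^2/n)$. We claim that four entries $y_1,\dots,y_4$, at least two of them built from $\zeta$, satisfy
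\begin{equation}\label{eq:wick}
\Ex\,y_1y_2y_3y_4=\Ex y_1y_2\,\Ex y_3y_4+\Ex y_1y_3\,\Ex y_2y_4+\Ex y_1y_4\,\Ex y_2y_3+O(1/N).
\end{equation}
Apply this to the $N^4$ terms of $\operatorname{Var}\langle Y_j,\tilde Y_l\rangle$ and of $\Ex\tr(\tilde Y_l\tilde Y_l^T)^2$. In the variance one pairing cancels. Every remaining pairing, in either sum, forces two summation indices to agree. This gives the lemma.

To prove \eqref{eq:wick}, expand it over four paths. If they have $m$ interior positions in total, the normalization is $n^{-m/2}$. We may assume that each edge lies on at least two paths. Call a vertex \emph{ordinary} if it lies on exactly two paths and is an endpoint of none. Let $q$ be the number of interior positions occupied by non-ordinary vertices. A run of consecutive ordinary vertices on one path is traversed, forwards or backwards, by a single other path.

If $q=0$, the paths form two identical pairs whose interiors avoid each other and all endpoints. These terms give the three products in \eqref{eq:wick}, up to $O(k^2/n)$. For $q\ge1$ we use three bounds.
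\begin{itemize}
\item There are at most $(m-q)/2+q/3$ vertices other than endpoints, each with at most $n$ possible labels.
\item There are at most $(8k+8)^{3q+4}$ possibilities for which positions carry equal vertices. Indeed, list the $q$ positions and, for each, the first position carrying the same vertex. Then, for each of the at most $q+4$ maximal runs, give its starting position and direction on the other path.
\item An edge on two paths contributes at most $1$ to the absolute mean, and an edge on three or four paths at most $K^2$. An edge of the latter kind has no ordinary end, so it leads into one of the $q$ positions or one of the four final positions. There are thus at most $q+4$ such edges.
\end{itemize}
These terms total at most $\sum_{q\ge1}(8k+8)^{3q+4}K^{2q+8}n^{-q/6}=O(k^7n^{-1/6})=O(1/N)$.
\end{proof}

\begin{lemma}[Kolmogorov--Rogozin inequality \cite{Rogozin}]\label{lem:KR}
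Let $h,\delta>0$. Consider a finite sum of independent real random variables, at least $m$ of which give probability at most $1-\delta$ to every closed interval of length $h$. Then the sum gives probability at most $C/\sqrt{\delta m}$ to every such interval, where $C$ is universal.
\end{lemma}

\section{Problem setup}\label{sec:setup}

Let $D=\operatorname{diag}(n^{-1}\sum_{b\ne a}\eta_{ab})$, so that $d+\sum_b|S_{ab}|=\Lambda(1+D_{aa})$. We have the exact identity
\begin{equation}\label{eq:A}
W=\frac{s\sqrt n}{\Lambda}A,\qquad A=(I+D)^{-1}(cI+F+\theta uu^T),\qquad c=\frac{d-\mu}{s\sqrt n},\quad \theta=\frac{\mu\sqrt n}{s}.
\end{equation}
Here $c$ is bounded. The map
\[
\lambda(w)=c+1/w+\tau w
\]
sends $0<|w|<1$ conformally onto the exterior of the ellipse with center $c$, horizontal semi-axis $1+\tau$ and vertical semi-axis $1-\tau$. For $|\tau|=1$ the ellipse is a segment. The inverse map is
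\[
w(z)=\frac{2}{(z-c)\big(1+\sqrt{1-4\tau/(z-c)^2}\big)},
\]
with the principal square root. It is holomorphic off the segment joining the foci $c\pm2\sqrt\tau$, and $|w(z)|\le2/|z-c|$. Put
\[
R=\max_{|w|=1}|\lambda(w)|\ge1,\qquad
\rho_*=\begin{cases}R,&|\theta|\le1,\\ \max\{R,|\lambda(1/\theta)|\},&|\theta|>1.\end{cases}
\]
Our task is to show that $\rho(A)/\rho_*\to1$. The tool is the matrix polynomial $Q(w)=\sum_{j\ge0}w^jQ_j$.

\begin{lemma}\label{lem:inverse}
There is a matrix polynomial $H(w)$ such that
\begin{equation}\label{eq:key}
wQ(w)\,(I+D)\,(\lambda(w)I-A)=I+H(w)-\theta w\,Q(w)uu^T
\end{equation}
and, for each fixed $t<1$ and any deterministic index set $J$,
\[
\sup_{|w|\le t}\|H(w)\|=\oP(1),\qquad \sup_{|w|\le t}\|H(w)_{J\bullet}\|_2=\OP\big(\sqrt{|J|/n}\big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:A}, $w(I+D)(\lambda I-A)=(1+\tau w^2)I-wF+w\lambda D-\theta wuu^T$. So \eqref{eq:key} holds with
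\[
H(w)=\sum_{j\ge0}w^j\big((1+cw+\tau w^2)\,Q_jD-wU_j\big),\qquad U_j=Q_jF-Q_{j+1}-\tau Q_{j-1}.
\]

The product $Q_jF$ appends one step to a path $i_0,\dots,i_j$. A step to a new vertex gives $Q_{j+1}$. A step to $i_p$, for each $p\le j-2$, gives a pattern matrix. A step back to $i_{j-1}$ puts the factor $\xi_{i_{j-1}i_j}\xi_{i_ji_{j-1}}$ on the last edge. The centered part of this factor gives another pattern matrix. Its mean gives $\tau(1-j/n)Q_{j-1}$, because $i_j$ has $n-j$ possible values. Thus $U_j$ is the sum of $j$ pattern matrices and $-(\tau j/n)Q_{j-1}$.

The product $Q_jD$ multiplies a path ending at $b$ by $n^{-1}\sum_{l\ne b}\eta_{bl}$. The terms with $l$ off the path give one pattern matrix. For each $p<j$, the terms with $l=i_p$ give a matrix with $\Ex\|\cdot\|_2^2\le Cn^{j+1}n^{-j-2}=C/n$. Indeed, $\xi_{i_{j-1}b}\eta_{bi_p}$ has bounded second moment. Also, distinct paths of length $j$ from $a$ to $b$ differ in an edge avoiding $b$, so their terms remain orthogonal.

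By Lemma \ref{lem:pattern} and \eqref{eq:Q}, both $U_j$ and $Q_jD$ satisfy $\Ex\|\cdot\|_2^2\le C(j+1)^2$, and $\Ex\|\cdot\|\to0$ for fixed $j$. Summing against $t^j$ gives the first estimate by dominated convergence. By relabelling, the rows in $J$ carry the fraction $|J|/n$ of each $\Ex\|\cdot\|_2^2$. This gives the second.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{The spectral radius}

\begin{theorem}\label{thm:radius}
Under Assumption \ref{ass}, for both networks, $\rho(A)/\rho_*\to1$ in probability.
\end{theorem}

\begin{proof}
Passing to subsequences, we may assume that $c,\tau,R,\theta$ converge. We mark their limits with the subscript $\infty$ and allow $\theta_\infty=\pm\infty$.

\medskip\noindent\textbf{(1). The upper bound and the outlier.}
Fix $t<1$, with $t>1/|\theta_\infty|$ if $|\theta_\infty|>1$. W.h.p.\ $I+H$ is invertible throughout $|w|\le t$, and the right side of \eqref{eq:key} factors as
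\[
B=(I+H)(I-\theta w\,vu^T),\qquad v=(I+H)^{-1}Qu.
\]
By \eqref{eq:Q} and Lemma \ref{lem:inverse}, $\|v\|=\OP(1)$ and $u^Tv=1+\oP(1)$, uniformly in $|w|\le t$. For $0<|w|\le t$, the point $\lambda(w)$ is an eigenvalue of $A$ exactly when
\begin{equation}\label{eq:scalar}
\theta w\,u^Tv(w)=1.
\end{equation}
Here we used that $Q$ is invertible, which follows from $Q\cdot((1+\tau w^2)I-wF+w\lambda D)=I+H$.

If $|\theta_\infty|\le1$, then w.h.p.\ \eqref{eq:scalar} has no solution. If $|\theta_\infty|>1$, then by Rouch\'e's theorem it has exactly one, $w=(1+\oP(1))/\theta$. The corresponding eigenvalue is $\lambda(1/\theta)+\oP(|\theta|)$, and $|\theta|=O(\rho_*)$. All other eigenvalues lie inside the curve $\lambda(\{|w|=t\})$, so their moduli are at most $R+2(1/t-1)$.

Letting $t\uparrow1$ gives $\rho(A)\le(1+\oP(1))\rho_*$. If $|\theta_\infty|>1$ and $\lim|\lambda(1/\theta)|>R_\infty$, the outlier gives the matching lower bound and we are done.

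In the remaining case $\theta$ is bounded and $\rho_*\to R_\infty$. Fix $0<\rho_0<R_\infty$. We must show that the event $\Omega=\{\rho(A)\le\rho_0\}$ has probability tending to zero.

\medskip\noindent\textbf{(2). The resolvent on a circle.}
Fix $\rho_1>R_\infty$. By step (1), the circle $\Gamma=\{|z|=\rho_1\}$ encloses the spectrum w.h.p. For $z\in\Gamma$ write $w=w(z)$ and
\[
G=(zI-A)^{-1}(I+D)^{-1}.
\]
All estimates below are uniform on $\Gamma$. For large $n$ we have $|w|\le t$ with a fixed $t<1$. Also $|1-\theta w|$ is bounded below, since otherwise $|\theta_\infty|>1$ and $|\lambda(1/\theta)|\to\rho_1>R_\infty$. Hence
\[
B^{-1}=\Big(I+\frac{\theta w\,vu^T}{1-\theta w\,u^Tv}\Big)(I+H)^{-1}
\]
has norm $\OP(1)$. By \eqref{eq:key}, $G-wQ=(I-B)B^{-1}wQ$. Lemma \ref{lem:inverse} and \eqref{eq:Q} give $\|(I-B)_{J\bullet}\|_2=\OP(\sqrt{|J|/n})$ and $\|Q_{\bullet J}\|_2=\OP(\sqrt{|J|})$. Therefore
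\begin{equation}\label{eq:G}
\|(G-wQ)_{JJ}\|_1=\OP(|J|/\sqrt n),\qquad \|G_{JJ}-wI\|_2=\OP(|J|/\sqrt n),
\end{equation}
where the second bound follows from the first and \eqref{eq:Q}.

This settles the flat case $|\tau_\infty|=1$. Take $J=\{1,\dots,n\}$ in \eqref{eq:G}. Since $\tr Q=n$ and $\|D\|_2=\OP(1)$, we get
\[
n^{-1}\tr(zI-A)^{-1}=n^{-1}\tr G(I+D)=w_\infty(z)+\oP(1).
\]
So $n^{-1}\tr A^m$ converges in probability to the coefficient of $z^{-m-1}$ in $w_\infty$. If $\Pr(\Omega)\not\to0$, these coefficients are bounded by $\rho_0^m$, and $w_\infty$ extends holomorphically to $|z|>\rho_0$. This is impossible, because $(z-c_\infty-2\tau_\infty w_\infty)^2=(z-c_\infty)^2-4\tau_\infty$ has a simple zero at a focus of modulus $R_\infty$.

From now on $|\tau_\infty|<1$. The idea is that $\Omega$ forces the trace of a high power of $A$ to be small, while resampling a block of interactions changes that trace by much more.

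\medskip\noindent\textbf{(3). Resampling a block.}
The limiting foci are interior to the limiting ellipse. Increasing $\rho_0$, we may assume that they lie in $|z|<\rho_0$. Put $k=\lceil3\log n/\log(R_\infty/\rho_0)\rceil$. As $k=O(\log n)$, we can fix $\rho_1$ close enough to $R_\infty$, and $K$ large enough, that for large $n$
\begin{equation}\label{eq:choice}
(\beta R/\rho_1)^k\ge(k+1)^2N^{-1/10}.
\end{equation}
Define
\[
\mathcal I[f]=\frac1{2\pi i}\oint_\Gamma(z/\rho_1)^kf(z)\,dz,\qquad M=\sqrt n\,\rho_1^{-k}A^k(I+D)^{-1}.
\]
The matrix $M$ is real and equals $\sqrt n\,\mathcal I[G]$ w.h.p. We have $|\mathcal I[f]|\le\rho_1\sup_\Gamma|f|$. Shrinking the contour to $|z|=\rho_0$ gives
\begin{equation}\label{eq:small}
\mathcal I[w],\ \mathcal I[zw],\ \mathcal I[w^2]=O(n^{-3}).
\end{equation}

Now resample independently all pairs $\{a,b\}$ with $a\in J_1$ and $b\in J_2$, and mark the new objects with a prime. Given the other pairs, $\Omega$ and $\Omega'$ are independent and equally likely. By Cauchy--Schwarz,
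\begin{equation}\label{eq:CS}
\Pr(\Omega)^2\le\Pr(\Omega\cap\Omega').
\end{equation}
Let $J=J_1\cup J_2$ and $\varepsilon=N/\sqrt n$. Resampling adds to $G^{-1}$ the matrix $V=z(D'-D)-(F'-F)$, which is supported on $J\times J$. Second moments give $\|F'-F\|_2=\OP(\varepsilon)$ and $\|D'-D\|_2=\OP(N/n)=\OP(\varepsilon^2)$. By \eqref{eq:G} and the power series of the logarithm,
\begin{equation}\label{eq:log}
\log\det(I+G_{JJ}V_{JJ})=-\tr G(F'-F)+zw\tr(D'-D)-\tfrac12w^2\tr(F'-F)^2+\OP(\varepsilon^3).
\end{equation}
The determinant is a constant multiple of $\det(zI-A')/\det(zI-A)$. On $\Omega\cap\Omega'$, the left side of \eqref{eq:log} is therefore a constant plus $\sum_{m\ge1}(\tr A^m-\tr A'^m)/(mz^m)$. Its image under $\mathcal I$ is
\[
\frac{\tr A^{k+1}-\tr A'^{k+1}}{(k+1)\rho_1^k}=O\big(n(\rho_0/\rho_1)^k\big)=O(n^{-2}).
\]
Apply $n\mathcal I$ to \eqref{eq:log}, and use \eqref{eq:small} and $n\varepsilon^3\le N^{-2}$. On $\Omega\cap\Omega'$ we obtain
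\begin{equation}\label{eq:Sigma}
\Sigma:=\sum_{a\in J_1,\,b\in J_2}\big(M_{ab}(\xi'_{ba}-\xi_{ba})+M_{ba}(\xi'_{ab}-\xi_{ab})\big)=\OP(N^{-2}).
\end{equation}

\medskip\noindent\textbf{(4). Many coefficients of $\Sigma$ have modulus at least $1/N$.}
Let $\alpha_j=\mathcal I[w^{j+1}]$. Then $\sum_j|\alpha_j|=O(1)$ because $|w|\le t$ on $\Gamma$, and $\alpha_j=0$ for $j>k$ because $w=O(1/z)$. Choose $x=\lambda(\omega)$ with $|\omega|=1$ and $|x|=R$. On $\Gamma$,
\[
\frac1{z-x}=\frac{w}{(1-w/\omega)(1-\tau\omega w)}=\sum_{j\ge0}b_jw^{j+1},\qquad |b_j|\le j+1.
\]
Applying $\mathcal I$ gives $(x/\rho_1)^k=\sum_{j\le k}b_j\alpha_j$. By \eqref{eq:choice}, some deterministic $l\le k$ has $|\alpha_l|\beta^l\ge N^{-1/10}$, and $l\ge2$ by \eqref{eq:small}.

By \eqref{eq:G} and \eqref{eq:small}, $\|M_{J_1J_2}-\sum_{j=2}^k\alpha_jY_j\|_1=\OP(N)$. Lemma \ref{lem:four} gives $\|\tilde Y_l\|=\OP(N^{3/4})$ and then
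\[
\langle M_{J_1J_2},\tilde Y_l\rangle=\alpha_l\beta^lN^2+\OP(N^{7/4}).
\]
W.h.p.\ this has modulus at least $\frac12N^{19/10}$. On the other hand, let $m_*$ be the number of entries of $M_{J_1J_2}$ of modulus at least $1/N$. Since $\|M_{J_1J_2}\|_2=\OP(N)$ by \eqref{eq:G},
\[
|\langle M_{J_1J_2},\tilde Y_l\rangle|\le\|\tilde Y_l\|\sum_{a\in J_1,\,b\in J_2}|M_{ab}|
\le\|\tilde Y_l\|\big(N+\sqrt{m_*}\,\|M_{J_1J_2}\|_2\big)=(1+\sqrt{m_*})\,\OP(N^{7/4}).
\]
Hence $m_*\to\infty$ in probability.

\medskip\noindent\textbf{(5). Anti-concentration.}
For real unit vectors $(x,y)$, the variables $x\xi_{12}+y\xi_{21}$ have variance at least $1-|\tau|$ and uniformly integrable squares. So there is $\delta>0$ such that, for large $n$, none of them gives probability above $1-\delta$ to an interval of length $\delta$. Otherwise, along a sequence, the difference of two independent copies would tend to zero in probability and hence in $L^2$.

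Given $S$, the terms of $\Sigma$ are independent. Lemma \ref{lem:KR} with $h=\delta/N$ gives
\[
\Pr\big(|\Sigma|\le\delta/(2N)\mid S\big)\le C/\sqrt{\delta m_*}.
\]
Thus $|\Sigma|>\delta/(2N)$ w.h.p. Comparing with \eqref{eq:Sigma} gives $\Pr(\Omega\cap\Omega')\to0$, and \eqref{eq:CS} gives $\Pr(\Omega)\to0$.
\end{proof}

\subsection{Random mixture interactions}

\begin{corollary}[Theorem 1 of \cite{YL}]\label{cor:random}
For random mixture interactions with $d=O(\sqrt n)$, system \eqref{eq:model} converges w.h.p., and
\[
r=-\log\frac{\sqrt{nP\sigma^2}+d}{(n-1)P\,\Ex|Z|+d}+\oP(1).
\]
\end{corollary}

\begin{proof}
Here $\mu=\theta=\tau=0$, $s^2=P\sigma^2$ and $\nu=P\,\Ex|Z|$, so $\rho_*=1+c$. Apply Theorem \ref{thm:radius} and \eqref{eq:A}.
\end{proof}

\subsection{Complex mixture interactions}

The statistics used in \cite{YL} are
\[
\mathbb E=\mu/\Lambda,\qquad \mathbb V=s^2/\Lambda^2,\qquad \mathbb T=\Ex(S_{12}S_{21})/\Lambda^2,\qquad \mathbb D=d/\Lambda,
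\]
the last being written $W_{ii}$ there. Thus $\tau=(\mathbb T-\mathbb E^2)/\mathbb V$. Put $M_e=\max(\Delta_1,\Delta_2)$, where
\[
\Delta_1=\sqrt{n\mathbb V}(1+\tau)+|\mathbb D-\mathbb E|,\qquad
\Delta_2=\sqrt{n\mathbb V(1-\tau)^2+(\mathbb D-\mathbb E)^2}.
\]
For $\mathbb E\ne0$ put $\lambda_{\rm outlier}=(n-1)\mathbb E+(\mathbb T-\mathbb E^2)/\mathbb E+\mathbb D$.

\begin{theorem}[Theorem 2 of \cite{YL}]\label{thm:main}
Consider complex mixture interactions under Assumption \ref{ass}, with $d$ fixed or, more generally, $d=o(\sqrt n)$. Then system \eqref{eq:model} converges w.h.p., and
\[
r=\oP(1)+\begin{cases}
-\log M_e,&|n\mathbb E|\le\sqrt{n\mathbb V},\\
-\log\max(|\lambda_{\rm outlier}|,M_e),&\text{otherwise}.
\end{cases}
\]
For all $d=O(\sqrt n)$, the same holds with $\sqrt{n\mathbb V}\,R$ in place of $M_e$.
\end{theorem}

\begin{proof}
By \eqref{eq:A},
\[
W=\sqrt{n\mathbb V}\,A,\qquad n\mathbb E=\sqrt{n\mathbb V}\,\theta,\qquad \mathbb D-\mathbb E=\sqrt{n\mathbb V}\,c,\qquad \lambda_{\rm outlier}=\sqrt{n\mathbb V}\,\lambda(1/\theta).
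\]
Theorem \ref{thm:radius} gives $\rho(W)=(1+\oP(1))\sqrt{n\mathbb V}\rho_*$. Since $\rho_*\le|\theta|+C$, this is at most $|\mu|/\nu+\oP(1)$, and so it is below $1$ w.h.p. Taking logarithms proves the last assertion. Finally, both $R$ and $M_e/\sqrt{n\mathbb V}$ lie between $1+|\tau|$ and $1+|\tau|+|c|$, and $c\to0$ when $d=o(\sqrt n)$.
\end{proof}

\begin{remark}
In \cite{YL} the formula is written as an equality for large $n$. Since $r$ is random, we state it with an error tending to zero in probability. The statement there also prints $d$ in $\Delta_1$ and $\Delta_2$, where its proof uses $W_{ii}$. We follow the proof. With a fixed $d>1$, the printed version would give a negative rate, although $\rho(W)\le1$ always holds.
\end{remark}

\section{Illustrative examples}\label{sec:ex}

\begin{example}[Fixed parameters]
If $\bar P\ne0$, then $|\theta|\to\infty$, and step (1) alone gives $r=\log(\hat P/|\bar P|)+\oP(1)$. If $\bar P=0$, then
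\[
r=\log\frac{\sqrt{nP\hat P}\;\Ex|Z|}{\sigma(1+|\tau|)}+\oP(1),\qquad
\tau=\frac{(P_{+/+}+P_{-/-}-P_{+/-})(\Ex|Z|)^2}{\hat P\sigma^2}.
\]
The transition between the two branches occurs for $\bar P$ of order $n^{-1/2}$, which Theorem \ref{thm:main} also covers.
\end{example}

\begin{example}[Large self-confidence]
Take $P_{+/-}=1$, a Laplace variable $Z$, and $d=\sigma\sqrt{nP}$. Then $\tau=-1/2$ and $c=1$, so
\[
R^2=\max_{|x|\le1}\big((1+x/2)^2+\tfrac94(1-x^2)\big)=\tfrac{27}8,\qquad \frac{M_e^2}{n\mathbb V}=\tfrac{13}4.
\]
The farthest point of the ellipse is not an endpoint of an axis. Hence $M_e$ must in general be replaced by $\sqrt{n\mathbb V}\,R$ when $d$ has order $\sqrt n$.
\end{example}

\section{Conclusion}\label{sec:con}

The rate formula of Yao and Li follows from one approximate resolvent built from self-avoiding paths. Its invertibility gives the upper bound and the outlier. Its entries show that the trace of a high power is sensitive to resampling, which gives the lower bound. We have kept the connectivity $P$ fixed and proved convergence in probability. Sparse networks with $P\to0$ and almost sure convergence are not addressed here.

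\begin{thebibliography}{99}
\bibitem{DeGroot} M. H. DeGroot, Reaching a consensus, J. Am. Stat. Assoc. \textbf{69}, 118 (1974).
\bibitem{Altafini} C. Altafini, Consensus problems on networks with antagonistic interactions, IEEE Trans. Autom. Control \textbf{58}, 935 (2013).
\bibitem{YL} L. Yao and A. Li, Convergence rate of opinion dynamics with complex interaction types, arXiv:2409.09100.
\bibitem{Naumov} A. Naumov, Elliptic law for real random matrices, arXiv:1201.1639.
\bibitem{NO} H. H. Nguyen and S. O'Rourke, The elliptic law, Int. Math. Res. Not. \textbf{2015}, 7620 (2015).
\bibitem{OR} S. O'Rourke and D. Renfrew, Low rank perturbations of large elliptic random matrices, Electron. J. Probab. \textbf{19} (2014), arXiv:1309.5326.
\bibitem{BCG} C. Bordenave, D. Chafa\"i, and D. Garc\'ia-Zelada, Convergence of the spectral radius of a random matrix through its characteristic polynomial, Probab. Theory Relat. Fields \textbf{182}, 1163 (2022), arXiv:2012.05602.
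\bibitem{Han} Y. Han, Finite rank perturbation of non-Hermitian random matrices: heavy tail and sparse regimes, arXiv:2407.21543.
\bibitem{FG} Q. Fran\c{c}ois and D. Garc\'ia-Zelada, Asymptotic analysis of the characteristic polynomial for the Elliptic Ginibre Ensemble, arXiv:2306.16720.
\bibitem{HS} Y. Han and Z. Song, A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices, arXiv:2611.25547.
\bibitem{Sodin} S. Sodin, Random matrices, nonbacktracking walks, and orthogonal polynomials, J. Math. Phys. \textbf{48}, 123503 (2007).
\bibitem{Massoulie} L. Massouli\'e, Community detection thresholds and the weak Ramanujan property, in \emph{Proc. 46th ACM Symposium on Theory of Computing} (2014).
\bibitem{AMP} K. Ahn, D. Medarametla, and A. Potechin, Graph matrices: norm bounds and applications, arXiv:1604.03423.
\bibitem{FK} Z. F\"uredi and J. Koml\'os, The eigenvalues of random symmetric matrices, Combinatorica \textbf{1}, 233 (1981).
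\bibitem{Tao} T. Tao, Outliers in the spectrum of iid matrices with bounded rank perturbations, Probab. Theory Relat. Fields \textbf{155}, 231 (2013), arXiv:1012.4818.
\bibitem{CTV} K. P. Costello, T. Tao, and V. Vu, Random symmetric matrices are almost surely nonsingular, Duke Math. J. \textbf{135}, 395 (2006).
\bibitem{BZ} C. Bordenave and Y. Zhu, A second eigenvalue lower bound for the directed configuration model, arXiv:2611.07104.
\bibitem{Rogozin} B. A. Rogozin, An estimate for concentration functions, Theory Probab. Appl. \textbf{6}, 94 (1961).
\end{thebibliography}

\end{document}
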